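# A Uniform Double-Logarithmic Bound for Inexact Smoothing of $P_0$ Second-Order Cone Complementarity Problems under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an inexact smoothing method for second-order cone complementarity problems with the Cartesian mixed $P_0$-property, bounded smoothed level sets and a locally Lipschitz Jacobian. If an isolated solution satisfies a local error bound, the iterates converge to it quadratically from every starting point. Neither nonsingularity nor strict complementarity is required. Accuracy $\varepsilon$ costs at most $(d+1+o(1))\log_2\log_2(1/\varepsilon)$ linear systems, where $d$ counts the cones of dimension at least three. This bound is uniform over bounded starting points and over right-hand sides with bounded solutions and common error bound constants. The factor $d+1$ is optimal in a class of damped smoothing Newton methods. In the same uniform sense, the method of Chi, Wan and Chen with a small fixed initial smoothing parameter can need $\Omega(\log(1/\varepsilon))$ iterations.

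**Key-Words:** Second-order cone complementarity problem, Inexact smoothing method, Error bound, Quadratic convergence, Uniform complexity

## 1 Introduction

Let $F:R^n\times R^n\times R^l\to R^{n+l}$ be continuously differentiable. Let $K=K^{n_1}\times\cdots\times K^{n_m}\subset R^n$, where
$$K^r=\{(v_0,\bar v)\in R\times R^{r-1}:v_0\ge\|\bar v\|\}.$$
The second-order cone complementarity problem (SOCCP) asks for $y=(x,s,p)$ with
$$x\in K,\quad s\in K,\quad \langle x,s\rangle=0,\quad F(y)=0.\tag{1}$$
It includes nonlinear complementarity problems and the optimality systems of second-order cone programs. Its solutions are the zeros of the natural residual
$$H(y)=(x+s-|x-s|,\ F(y)),$$
where $|\cdot|$ is the Jordan absolute value [2].

Chi, Wan and Chen [1] solve (1) by an inexact smoothing Newton method of the type introduced in [3]. Assuming the Cartesian mixed $P_0$-property and bounded level sets, they show that accumulation points are solutions. If $F'$ is locally Lipschitz and all generalized Jacobians at an accumulation point are nonsingular, they obtain quadratic convergence.

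However, nonsingularity is restrictive, and the rate is only asymptotic. Its radius and constant depend on the small nonzero spectral values of $x^*-s^*$. They can therefore deteriorate under arbitrarily small changes of the right-hand side, even for a well-conditioned problem.

Error bounds have replaced nonsingularity in several settings. Tseng [4] and Dan, Yamashita and Fukushima [5] treat monotone problems on the orthant. The smoothing Levenberg–Marquardt method of [6] covers symmetric cones under a Lipschitz condition on the Jacobian. Feng, Ding and Li [7] avoid generalized Jacobian regularity in semidefinite programming by correcting small eigenvalues. These are asymptotic rate results, and some of them allow nonisolated solutions, which we do not.

Among nonasymptotic results, Dai, Diao, Liu and Zhang [8] prove an $O(\sqrt\nu\log(1/\varepsilon))$ bound for a smoothing method for linear symmetric cone programs of rank $\nu$. Roubal [9] gives semilocal results for a semismooth* Newton method. The closest precedent for our estimate is in linear programming. There Monteiro and Tsuchiya [10], building on Vavasis and Ye [11], bound the iterations of an interior-point method by $O(n^2\log\log(1/\varepsilon))$ plus a term depending only on the matrix. From them we take the idea of separating a few difficult ranges of the parameter from long ranges of fast convergence.

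Throughout, let
$$d=\#\{i:n_i\ge3\},\qquad \ell_\varepsilon=\log_2\log_2(1/\varepsilon)\quad(0<\varepsilon\le1/4).$$
We keep the two global assumptions of [1] and the local Lipschitz continuity of $F'$, modify the algorithm, and prove the following.

- Nonsingularity can be replaced by the strictly weaker local condition $\|y-y^*\|\le\kappa\|H(y)\|$. The whole sequence then converges quadratically from any starting point.
- Under this condition, accuracy $\varepsilon$ costs at most $(d+1)\ell_\varepsilon+C\log_2(1+\ell_\varepsilon)$ linear systems. One constant $C$ serves all right-hand sides and starting points for which the solution and starting point lie in a fixed ball and the error bound has fixed constants (Theorem 14).
- In a class of damped smoothing Newton methods with exact solves, no choice of parameters improves the factor $d+1$ (Theorem 17).
- With a small fixed initial smoothing parameter, the method of [1] can need $\Omega(\log(1/\varepsilon))$ iterations on such a family, even under all hypotheses of [1] (Theorem 18).

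We know of no earlier uniform double-logarithmic bound for nonlinear, nonmonotone SOCCPs.

Section 2 collects preliminaries, and Section 3 presents the method. Section 4 proves the main theorem, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Some Preliminaries

For $y=(x,s,p)\in R^N$, $N=2n+l$, we always write $v=x-s$ and $w=x+s$.

On one cone of dimension at least two, the Jordan product is $u\circ v=(u^Tv,\ u_0\bar v+v_0\bar u)$, with identity $e=(1,0)$. Each $v$ has a spectral factorization
$$v=\lambda_1c_1+\lambda_2c_2,\qquad \lambda_j=v_0+(-1)^j\|\bar v\|,\qquad c_j=\tfrac12(1,(-1)^j\omega).$$
Here $\omega=\bar v/\|\bar v\|$, or any unit vector if $\bar v=0$. We have $2\|v\|^2=\lambda_1^2+\lambda_2^2$. On a half-line there is one spectral value $\lambda_1=v$, with $c_1=1$.

Scalar functions act on the spectral values, block by block. In particular, for a nonzero block,
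$$|v|=(r,\ v_0\bar v/r),\qquad r=\max\{|v_0|,\|\bar v\|\}.\tag{2}$$

Put $S_\mu(v)=\sqrt{v^2+4\mu^2e}$. For $\mu>0$ its Jacobian $D_\mu(v)$ is symmetric and block diagonal [2]. With $g_j=\sqrt{\lambda_j^2+4\mu^2}$, each block has the eigenvalues
$$\pi_j=\frac{\lambda_j}{g_j}\ \text{ on }c_j,\qquad \theta=\frac{\lambda_1+\lambda_2}{g_1+g_2}\ \text{ on }\{c_1,c_2\}^\perp.\tag{3}$$
Thus $\|D_\mu(v)\|<1$.

As in [1], we use the regularized smoothing function of [12] and set
$$\Phi(\mu,y)=\big((1+\mu)w-S_\mu((1-\mu)v),\ F(y)\big),\qquad J(\mu,y)=\Phi_y'(\mu,y).$$
Then $\Phi(0,\cdot)=H$. (Formula (2) of [1] prints $\mu^2e$. We use $4\mu^2e$, as its Jacobian formulas do.)

**Definition 1** ([13]) *$F'(y)$ has the Cartesian mixed $P_0$-property if $F_p'(y)$ has full column rank and the following holds. Whenever $F'(y)(\Delta x,\Delta s,\Delta p)=0$ and $(\Delta x,\Delta s)\ne0$, some block $i$ satisfies $(\Delta x_i,\Delta s_i)\neq0$ and $\langle\Delta x_i,\Delta s_i\rangle\ge0$.*

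For a symmetric matrix $E$ with $\|E\|<1$, put $X(E)=(I-E)(I+E)^{-1}\succ0$.

**Lemma 2** *(i) For $\mu,\mu'\in[0,1)$, the map $S_\mu$ is 1-Lipschitz, $\|S_\mu(v)-S_{\mu'}(v)\|\le2\sqrt m\,|\mu-\mu'|$, and*
$$\|\Phi(\mu,y)-\Phi(\mu',y)\|\le2(\|y\|+\sqrt m)|\mu-\mu'|.$$

*(ii) For $\mu>0$, $\|S_\mu(v+h)-S_\mu(v)-D_\mu(v)h\|\le\|h\|^2/(2\mu)$.*

*(iii) For $\mu>0$, $X(D_\mu(v'))\preceq\exp(2\|v'-v\|/\mu)\,X(D_\mu(v))$.*

**Proof.** Part (i) follows from (3), the spectral factorization and $\|v\|+\|w\|\le2\|y\|$.

(ii) On one block let $S(t)=S_\mu(v+th)$. Differentiating $S^2=(v+th)^2+4\mu^2e$ twice gives $S\circ S''=h^2-(S')^2$. Both squares lie in the self-dual cone and have norm at most $\sqrt2\|h\|^2$. Their difference therefore has norm at most $2\|h\|^2$. Jordan multiplication by $S$ has eigenvalues at least $2\mu$. Hence $\|S''\|\le\|h\|^2/\mu$, and summing over the blocks proves (ii).

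(iii) We use the barrier representation of the smoothing function, as in [8]. Let $b(u)$ be the sum over the blocks of $-\ln(\lambda_1\lambda_2)$, with $-2\ln u$ on a half-line. It is self-concordant [14]:
$$|\nabla^3b(u)[h',h,h]|\le2\|h'\|_u\|h\|_u^2,\qquad \|h\|_u^2:=h^T\nabla^2b(u)h.$$
The point $u=(S_\mu(v)+v)/2$ lies in $\operatorname{int}K$ and satisfies $v=u+\frac{\mu^2}2\nabla b(u)$. Differentiation gives $X:=X(D_\mu(v))=\frac{\mu^2}2\nabla^2b(u)$.

Along the segment from $v$ to $v'$ we have $\dot u=(I+X)^{-1}\dot v$, so
$$\|\dot u\|_u^2=\frac2{\mu^2}\dot v^TX(I+X)^{-2}\dot v\le\frac{\|\dot v\|^2}{2\mu^2}.$$
Thus $|\frac d{dt}\ln(h^TXh)|\le\sqrt2\|\dot v\|/\mu$ for every $h\ne0$. Integration proves (iii). □

## 3 Inexact Smoothing Method

We make the two global assumptions of [1], reading its level sets as sets of triples $(x,s,p)$. Both are unchanged when $F$ is replaced by $F-q$ for a constant vector $q$.

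**Assumption 3** *$F'(y)$ has the Cartesian mixed $P_0$-property for every $y$.*

**Assumption 4** *For every compact interval $\mathcal I\subset(0,1)$ and every $c>0$, the set $\{y:\|\Phi(\mu,y)\|\le c\text{ for some }\mu\in\mathcal I\}$ is bounded.*

From now on $E$ denotes a symmetric matrix that is block diagonal with respect to $K$. Define
$$M(E,y)=\begin{pmatrix}I-E&I+E&0\\F_x'(y)&F_s'(y)&F_p'(y)\end{pmatrix}.$$
Then
$$J(\mu,y)=\operatorname{diag}((1+\mu)I,I)\,M\Big(\tfrac{1-\mu}{1+\mu}D_\mu((1-\mu)v),\,y\Big).\tag{4}$$

Part (ii) of the next lemma is what allows us to remove the nonsingularity hypothesis.

**Lemma 5** *Let Assumption 3 hold.*

*(i) $M(E,y)$ is nonsingular if $\|E\|<1$.*

*(ii) If $\|E\|,\|E'\|<1$ and $t^{-1}X(E)\preceq X(E')\preceq tX(E)$ for some $t\geq 1$, then*
$$|\det M(E',y)|\le t^{2n}|\det M(E,y)|.$$

*(iii) If $F$ is affine, then Assumption 4 holds.*

*(iv) Under Assumption 4, $\Phi(\mu,\cdot)$ is a diffeomorphism of $R^N$ for $0<\mu<1$.*

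**Proof.** (i) A kernel vector satisfies $\Delta w=E\Delta v$. On each block where $(\Delta x_i,\Delta s_i)\ne0$, this gives
$$4\langle\Delta x_i,\Delta s_i\rangle=\|\Delta w_i\|^2-\|\Delta v_i\|^2<0.$$
Definition 1 forces $(\Delta x,\Delta s)=0$, and then $\Delta p=0$.

(ii) Let $Q(X)$ be the determinant of the matrix with first block row $(X,I,0)$ and second block row $F'(y)$. For $X=X(E)$,
$$\det M(E,y)=2^nQ(X)/\det(I+X).$$
By (i), $Q$ has no zero on the convex cone of positive definite block diagonal matrices. After a change of sign, it is positive there.

If $a$ is supported on one block, then $Q(X+\tau aa^T)$ is affine in $\tau$ and positive for $\tau\ge0$. Its slope is therefore nonnegative. Hence $Q$ is monotone for the order $\preceq$.

Likewise, $Q$ is a positive affine function of each single eigenvalue of $X$ on $(0,\infty)$. Multiplying one eigenvalue by $t$ thus multiplies $Q$ by at most $t$. With $X'=X(E')$ we obtain $Q(X')\le Q(tX)\le t^nQ(X)$. Also $\det(I+X)\le t^n\det(I+X')$, and (ii) follows.

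(iii) Up to a bounded term, $\Phi(\mu,y)$ equals the positively homogeneous map $((1+\mu)w-(1-\mu)|v|,\ F'y)$. We can write $|v|=Ev$ with $\|E\|\le1$. By (i), this map vanishes only at $y=0$. Its norm is thus bounded below by a positive constant for $\|y\|=1$ and $\mu\in\mathcal I$.

(iv) By (i) and (4), $\Phi(\mu,\cdot)$ is a local diffeomorphism, and by Assumption 4 it is proper. Hadamard's theorem states that such a self-map of $R^N$ is a diffeomorphism. □

For $0\le\vartheta\le1$, define the *rounded Jacobian* $D_\mu^\vartheta(v)$ by replacing each $\pi_j$ in (3) with
$$\hat\pi_j=\max\{-1,\min\{1,(1+\vartheta)\pi_j\}\}.$$
The eigenvectors and $\theta$ are unchanged. Then $\|D_\mu^\vartheta\|\le1$ and $\|D_\mu^\vartheta-D_\mu\|\le\vartheta$. Rounding is related to active-set identification [15] and to the correction step of [7].

**Algorithm 6**

**Step 0** Choose $\delta,\sigma\in(0,1)$, $\eta\in[0,1)$ and any $y^0$. Set $\mu_0=1/4$ and $k=0$.

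**Step 1** If $H(y^k)=0$, stop.

**Step 2** Put $\vartheta_k=1/(k+1)$ and $E_k=(1-\mu_k^2)D_{\mu_k}^{\vartheta_k}(v^k)$. Find $\hat y^k$ with
$$\big\|M(E_k,y^k)(\hat y^k-y^k)+(w^k-E_kv^k,\ F(y^k))\big\|\le\mu_k^2.\tag{5}$$

**Step 3** If $\|H(\hat y^k)\|\le\mu_k/2$, set $y^{k+1}=\hat y^k$ and $\mu_{k+1}=\|H(\hat y^k)\|$, and go to Step 5.

**Step 4** Set $\mu=\mu_{k+1}=\mu_k/2$ and $y=y^k$. While $\|\Phi(\mu,y)\|>\mu$, do the following.

- Find $\Delta y$ with $\|\Phi(\mu,y)+J(\mu,y)\Delta y\|\le\eta\|\Phi(\mu,y)\|$.
- Replace $y$ by $y+\alpha\Delta y$, where $\alpha$ is the largest of $1,\delta,\delta^2,\dots$ with
$$\|\Phi(\mu,y+\alpha\Delta y)\|\le[1-\sigma(1-\eta)\alpha]\,\|\Phi(\mu,y)\|.\tag{6}$$

Then set $y^{k+1}=y$.

**Step 5** Increase $k$ by one and go to Step 1.

Without rounding and the factor $1-\mu_k^2$, Step 2 is the Newton step for the equations $\mu=0$, $w=S_\mu(v)$, $F=0$. The predictor-corrector layout follows non-interior continuation methods such as [16]. Step 4 is the inexact Newton backtracking of [17].

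By construction,
$$\mu_{k+1}=\min\{\mu_k/2,\ \|H(\hat y^k)\|\},\tag{7}$$
and for $k\ge1$,
$$\|\Phi(\nu_k,y^k)\|\le\mu_k\quad\text{for some }\nu_k\in\{0,\mu_k\}.\tag{8}$$

**Theorem 7** *Let Assumptions 3 and 4 hold.*

*(i) Algorithm 6 is well defined. Suppose it is applied to $F-q$, with $q$ and $y^k$ in bounded sets and $\mu_k$ bounded away from zero. Then $\|y^{k+1}\|$ and the number of linear systems in iteration $k$ are uniformly bounded.*

*(ii) Either the algorithm stops at a solution, or $\mu_k\to0$ and every accumulation point of $\{y^k\}$ solves (1).*

**Proof.** (i) Since $\|E_k\|\le1-\mu_k^2$, Lemma 5(i) and compactness bound $M(E_k,y^k)^{-1}$, and hence $\hat y^k$.

In Step 4 the residual decreases, so the points $y$ stay in a compact set by Assumption 4. There $J^{-1}$ is bounded, so $\Delta y=O(\|\Phi(\mu,y)\|)$. Uniform continuity of $J$ on compact sets gives
$$\|\Phi(\mu,y+\alpha\Delta y)\|\le[1-(1-\eta)\alpha+o(\alpha)]\,\|\Phi(\mu,y)\|$$
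uniformly. The accepted step lengths are therefore bounded below, and the loop ends after boundedly many steps.

(ii) By (7), $\mu_k\le2^{-k-2}$. By (8) and Lemma 2(i), $\|H(y^k)\|\le(1+2\|y^k\|+2\sqrt m)\mu_k$ for $k\geq1$. □

## 4 Convergence Analysis

**Assumption 8** *$F'$ is locally Lipschitz, and there are a solution $y^*$ and constants $\kappa\ge1$, $\rho\in(0,1]$ such that*
$$\|y-y^*\|\le\kappa\|H(y)\|\quad\text{whenever }\|y-y^*\|\le\rho.\tag{9}$$

**Remark 9** Theorem 15 of [1] assumes that all elements of $\partial G(0,y^*)$ are nonsingular, where $G(\mu,y)=(\exp(\mu)-1,\Phi(\mu,y))$. By Clarke's inverse function theorem [18], $G$ then has a Lipschitz local inverse. So (9) holds, with common constants, for all problems $F-q$ with small $q$.

The converse fails. Take $K=R_+^2$ and $F=(x_1+x_2-s_1,\ x_1+x_2-s_2)$, which is monotone. Here $H$ is positively homogeneous and vanishes only at $0$, so (9) holds. But $M(I,0)$ is singular, and it yields a singular element of $\partial G(0,0)$.

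For the rest of this section, Assumptions 3, 4 and 8 hold and $\|y^*\|\le R$. Let $U$ be the closed unit ball around $y^*$. Let $L$ bound both $\|F'\|$ and the Lipschitz constant of $F'$ on $U$. Put
$$B=2(R+1+\sqrt m),\qquad T=2\kappa(B+1).$$
By Lemma 2(i), $\Phi(\cdot,y)$ is $B$-Lipschitz for $y\in U$.

Unless stated otherwise, a *constant*, including one hidden in $O(\cdot)$, depends only on $K,l,R,\kappa,\rho,L,\delta,\sigma,\eta$.

The first lemma uses a connectedness argument familiar from weakly univalent maps [19].

**Lemma 10** *If $0\le\mu<1$ and $\kappa(\|\Phi(\mu,y)\|+2B\mu)<\rho$, then*
$$\|y-y^*\|\le\kappa(\|\Phi(\mu,y)\|+B\mu).$$

**Proof.** Let $\mu>0$ and $c=\max\{\|\Phi(\mu,y)\|,B\mu\}$. The set $\{y':\|\Phi(\mu,y')\|\le c\}$ contains $y$ and $y^*$, and it is connected by Lemma 5(iv).

A point $y'$ of this set with $\|y'-y^*\|=\rho$ would give $\rho\le\kappa(c+B\mu)<\rho$. Hence $\|y-y^*\|<\rho$, and (9) proves the claim. The case $\mu=0$ follows by letting $\mu\downarrow0$. □

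In particular, $y^*$ is the only solution. The next lemma shows that the smoothed Jacobians stay well conditioned near the smoothing path, even when some generalized Jacobians at $y^*$ are singular.

**Lemma 11** *There are constants $\bar\mu,\bar\vartheta\in(0,1/4)$ and $\kappa_1\ge1$ with the following property. If $0<\mu\le\bar\mu$, $\|y-y^*\|\le T\mu$ and $\|E-D_\mu(v)\|\le\bar\vartheta$, then*
$$\|J(\mu,y)^{-1}\|\le\kappa_1,\qquad\|M(E,y)^{-1}\|\le\kappa_1.$$

**Proof.** Write $M_u=M(D_\mu(u),y^*)$. These matrices have bounded norm. If $\|y-y^*\|\le T\mu$, then $v$ and $(1-\mu)v$ lie within $C_1\mu$ of $v^*$ for a constant $C_1$. Moreover, by (4),
$$J(\mu,y)=M_{(1-\mu)v}+O(\mu),\qquad M(E,y)=M_v+O(\mu+\bar\vartheta).\tag{10}$$

Let $\mu$ be small. By Lemmas 5(iv) and 10, the image under $\Phi(\mu,\cdot)$ of the ball of radius $T\mu$ around $y^*$ contains the ball of radius $\mu$ around $0$. Comparing volumes gives a point $y'$ of the first ball with $|\det J(\mu,y')|\ge T^{-N}$. By (10), for small $\mu$, the point $u'=(1-\mu)v'$ satisfies $|\det M_{u'}|\ge T^{-N}/2$.

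Now take any $u$ with $\|u-v^*\|\le C_1\mu$. Then $\|u-u'\|\le2C_1\mu$, so Lemmas 2(iii) and 5(ii) give
$$|\det M_u|\ge\exp(-8nC_1)\,T^{-N}/2.$$
By Cramer's rule, $\|M_u^{-1}\|$ is bounded by a constant. The lemma follows from (10) once $\bar\mu$ and $\bar\vartheta$ are small enough. □

**Lemma 12** *After decreasing the constant $\bar\mu$, the following holds whenever $\mu_k\le\bar\mu$. We have $\|y^k-y^*\|\le T\mu_k$, and the number of linear systems in iteration $k$ is bounded by a constant.*

**Proof.** The first claim follows from (8) and Lemma 10.

Suppose Step 4 is executed, with $\mu=\mu_k/2$. Since $|\mu-\nu_k|=\mu$, we have $\|\Phi(\mu,y^k)\|\le(2+B)\mu$. This bound persists through the loop. By Lemma 10, all inner iterates satisfy $\|y-y^*\|\le T\mu$.

Write $\Phi=\Phi(\mu,y)$. Lemma 11 gives $\|\Delta y\|\le2\kappa_1\|\Phi\|$. For small $\bar\mu$, the segment $[y,y+\Delta y]$ lies in $U$ and $L\mu\le2$. Then Lemma 2(ii) yields, for $0\le\alpha\le1$,
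$$\|\Phi(\mu,y+\alpha\Delta y)\|\le[1-(1-\eta)\alpha]\|\Phi\|+\frac{2\alpha^2\|\Delta y\|^2}{\mu}\le\big[1-(1-\eta)\alpha+8\kappa_1^2(2+B)\alpha^2\big]\|\Phi\|.$$
So the accepted step lengths are bounded below by a positive constant. By (6), a constant number of steps reduces the residual from $(2+B)\mu$ to $\mu$. □

We next need a form of strong semismoothness whose constants do not depend on the reference point.

**Lemma 13** *Consider one cone. Let $0<\vartheta\le1$, $0<\mu\le\tau$, $\|v-v^*\|\le\tau$ and $t=10\tau/\vartheta$. Among the moduli of the spectral values of $v^*$, let $b$ be the largest. Let $a$ be the largest one not exceeding $t$, with $a=0$ if there is none. Then*
$$\big\|D_\mu^\vartheta(v)v^*-|v^*|\big\|\le2a+19\tau^2/b.$$
*The last term can be omitted if $b\le t$ or the cone has dimension at most two.*

**Proof.** Write $D=D_\mu^\vartheta(v)$. If $b\le t$, the left side is at most $2\|v^*\|\le2b=2a$. So assume $b>t$.

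Since $g_j\le|\lambda_j|+2\mu$, we have
$$|\lambda_j|\ge2\mu/\vartheta\quad\Longrightarrow\quad\hat\pi_j=\operatorname{sign}\lambda_j.\tag{11}$$
On a half-line this gives $Dv^*=|v^*|$.

In higher dimension, decompose $v^*$ using the spectral vectors of $v$:
$$v^*=v^\circ+h,\qquad v^\circ=\xi_1c_1+\xi_2c_2,\qquad h\perp c_1,c_2.$$
Then $\|h\|\le\tau$ and $|\xi_j-\lambda_j|\le\sqrt2\tau$. In dimension two, $h=0$.

Let $r^*$ and $r^\circ$ be the numbers $r$ in (2) for $v^*$ and $v^\circ$. Then $r^*\ge b/2$ and $r^*\ge r^\circ\ge r^*-\tau>0$. With $\theta^*=v_0^*/r^*$,
$$Dv^*-|v^*|=(Dv^\circ-|v^\circ|)-(|v^*|-|v^\circ|-\theta^*h)+(\theta-\theta^*)h.$$
We estimate the three terms in turn.

*First term.* If $|\xi_j|\ge4\tau/\vartheta$, then $\lambda_j$ has the sign of $\xi_j$, and (11) gives $\hat\pi_j\xi_j=|\xi_j|$.

Suppose instead that $|\xi_j|<4\tau/\vartheta$. The number $\xi_j$ is a spectral value of $v^\circ$. It differs from a spectral value $\lambda^*$ of $v^*$ by $\|\bar v^*\|-\|\bar v^\circ\|\le\|h\|$. So $|\lambda^*|<t/2<b/2$, which gives $|\lambda^*|\le a$ and $\|\bar v^*\|>b/4$. Since $\|\bar v^*\|^2-\|\bar v^\circ\|^2=\|h\|^2$, we get $|\xi_j|\le a+4\|h\|^2/b$.

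Therefore the first term has norm at most $2a+8\|h\|^2/b$.

*Second term.* By (2), it equals
$$(r^*-r^\circ)\Big(1,\ -\frac{v_0^*\,\bar v^\circ}{r^*r^\circ}\Big).$$
Since $(r^*)^2-(r^\circ)^2\le\|h\|^2$, its norm is at most $\sqrt2\|h\|^2/r^*\le3\|h\|^2/b$.

*Third term.* Let $\hat r$ be the first component of $S_\mu(v)$. Then $\theta=v_0/\hat r$ and $|\hat r-r^*|\le\tau+2\mu\le3\tau$. From
$$r^*(\theta-\theta^*)=\theta(r^*-\hat r)+v_0-v_0^*$$
we obtain $|\theta-\theta^*|\le8\tau/b$.

The sum of the three bounds is at most $2a+19\tau\|h\|/b$. □

We can now prove the main result.

**Theorem 14** *Let Assumptions 3 and 4 hold, and let $F'$ be locally Lipschitz.*

*(i) Suppose a solution $y^*$ satisfies (9). From any $y^0$, Algorithm 6 either stops at $y^*$ or converges to $y^*$ with*
$$\|y^{k+1}-y^*\|=O(\|y^k-y^*\|^2),\qquad\mu_{k+1}=O(\mu_k^2).$$
*Eventually each iteration solves one linear system. The constants in these two estimates may depend on $y^*$.*

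*(ii) Given $R,\kappa,\rho$, there is a number $C$, depending only on these, on $F$ and $K$, and on $\delta,\sigma,\eta$, with the following property. Let $q$ be any vector for which the problem with $F-q$ has a solution $y^*$ satisfying (9) and $\|y^*\|\le R$. Let $\|y^0\|\le R$ and $0<\varepsilon\le1/4$. Then, after at most*
$$(d+1)\,\ell_\varepsilon+C\log_2(1+\ell_\varepsilon)$$
*linear systems, the current and all later iterates $y^k$ satisfy $\|y^k-y^*\|\le\varepsilon$.*

**Proof.** We write $F$ for $F-q$. The number $L$ can be chosen independently of $q$. By Lemma 10, the algorithm can stop only at $y^*$. The proof has four steps.

*(a) A one-step estimate.* Let $\Lambda$ consist of $1$ and the nonzero moduli of the spectral values of all blocks of $v^*$. Let $\Lambda_c\subset\Lambda$ consist of $1$ and the largest modulus of each nonzero block of dimension at least three. Then
$$|\Lambda|\le2m+1,\qquad|\Lambda_c|\le d+1.$$

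Put $t_k=20T(k+1)\mu_k$. Since $\mu_k\le2^{-k-2}$, there is a constant $k_0$ such that, for $k\ge k_0$, we have $\mu_k\le\bar\mu$, $\vartheta_k+\mu_k^2\le\bar\vartheta$ and $t_k<1$. For such $k$ define
$$a_k=\max\{\lambda\in\Lambda\cup\{0\}:\lambda\le t_k\},\qquad b_k=\min\{\lambda\in\Lambda_c:\lambda>t_k\}\le1.$$

Since $w^*=|v^*|$, inequality (5) shows that $M(E_k,y^k)(\hat y^k-y^*)$ is within $\mu_k^2$ of
$$\big(E_kv^*-|v^*|,\ \ -F(y^k)-F'(y^k)(y^*-y^k)\big).$$
By Lemma 12, the second component is $O(\mu_k^2)$. For the first component, apply Lemma 13 to each block with $\tau=2T\mu_k$. The factor $1-\mu_k^2$ in $E_k$ adds only $O(\mu_k^2)$. Lemma 11 now gives
$$\|\hat y^k-y^*\|=O(a_k+\mu_k^2/b_k).\tag{12}$$

The right side is $O((k+1)\mu_k)$. After increasing $k_0$, we thus have $\hat y^k\in U$, where $H$ is $(L+2)$-Lipschitz. Hence, for a constant $C_2$,
$$\|H(\hat y^k)\|\le C_2\max\{a_k,\ \mu_k^2/b_k\}\qquad(k\ge k_0).\tag{13}$$

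*(b) Proof of (i).* Lemma 12 gives $y^k\to y^*$. Since $t_k\to0$, eventually $a_k=0$ and $b_k=\min\Lambda_c$. By (13), Step 3 then always accepts, and $\mu_{k+1}=O(\mu_k^2)$. From then on
$$\mu_k=\|H(y^k)\|\le(L+2)\|y^k-y^*\|,$$
so (12) gives the quadratic rate.

*(c) Counting iterations.* Let $k_\varepsilon$ be the first index at which $\mu_k\le\varepsilon$ or the algorithm stops. Put $A=\max\{1,C_2,20Tk_\varepsilon\}$, and consider the indices $k_0\le k<k_\varepsilon$. They satisfy $t_k\le A\mu_k$.

Call $k$ *critical* if $\lambda/(2A)<\mu_k<2A\lambda$ for some $\lambda\in\Lambda$. Since $\mu_k$ at least halves in every iteration, there are at most
$$(2m+1)\big(2\log_2(2A)+1\big)\tag{14}$$
critical indices.

If $k$ is not critical, each $\lambda\in\Lambda$ satisfies $\lambda\le\mu_k/(2A)$ or $\lambda\ge2A\mu_k>t_k$. Thus
$$a_k\le\mu_k/(2A),\qquad b_k\ge2A\mu_k.\tag{15}$$
By (13), Step 3 accepts, so the iteration solves one system. There are two kinds of noncritical indices.

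First suppose $a_k>\mu_k^2/b_k$. Then $\mu_{k+1}\le Aa_k$. By (15), no later noncritical index has the same value of $a_k$. There are at most $2m+1$ indices of this kind.

The remaining indices satisfy $\mu_{k+1}\le A\mu_k^2/b_k$. Group them by the value $b=b_k\in\Lambda_c$. List one group as $j_0<j_1<\cdots$ and put $u_i=A\mu_{j_i}/b$. Then $u_0\le1/2$ and $u_{i+1}\le u_i^2$. Since $b\le1\le A$,
$$\varepsilon<\mu_{j_i}\le u_i\le2^{-2^i}.$$
Each group therefore has at most $\ell_\varepsilon+1$ elements.

Adding these counts gives $k_\varepsilon\le(d+1)\ell_\varepsilon+O(\log_2(2+k_\varepsilon))$. This implies $k_\varepsilon=O(\ell_\varepsilon)$. So (14) is $O(\log_2(1+\ell_\varepsilon))$, and
$$k_\varepsilon\le(d+1)\ell_\varepsilon+O(\log_2(1+\ell_\varepsilon)).$$

*(d) Counting linear systems.* By Lemma 12, each critical iteration solves a bounded number of systems. So does each iteration with $k<k_0$ and $\mu_k\le\bar\mu$.

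There are at most $\log_2(1/\bar\mu)$ iterations with $\mu_k>\bar\mu$. The vector $q$ is bounded, being the value of the original map $F$ at $y^*$. Repeated use of Theorem 7(i) therefore bounds the cost of these iterations independently of $q$ and $y^0$.

Finally, apply the count with $\min\{\bar\mu,\varepsilon/T\}$ in place of $\varepsilon$. This changes $\ell_\varepsilon$ by at most a constant, and Lemma 12 gives (ii). □

**Remark 15** The algorithm uses none of the constants above. If $\bar\vartheta$ is known, one can take $\vartheta_k=\max\{1/(k+1),\bar\vartheta/2\}$. Then $A$ can be taken constant, and the bound becomes $(d+1)\ell_\varepsilon+C$. We claim no polynomial bound on $C$: the estimate in Lemma 11 is exponential in the dimension.

## 5 Lower Bounds

We first describe the class of methods in which the factor $d+1$ is optimal.

**Definition 16** *A point $y^+$ is a Newton point of $y$ if one of the following holds for some $\mu\in(0,1)$.*

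*(a) For some $\mu^+\in[0,\mu]$,*
$$\Phi(\mu,y)+\Phi_\mu'(\mu,y)(\mu^+-\mu)+J(\mu,y)(y^+-y)=0.\tag{16}$$

*(b) For some $\vartheta\in[0,1]$, we have $w^+=(1-\mu^2)D_\mu^\vartheta(v)v^+$ and $F(y)+F'(y)(y^+-y)=0$.*

*Put $\mathcal P_0=\{y^0\}$. Let $\mathcal P_{k+1}$ be the convex hull of $\mathcal P_k$ and all Newton points of all points of $\mathcal P_k$.*

With exact solves, any point produced by Algorithm 6 after $k$ linear systems lies in $\mathcal P_k$. The class also allows restarts, parallel solves, and parameters chosen with knowledge of the solution.

We will use one explicit formula. Consider a half-line, or a block on which $v_0=v_0^+=0$. For any $\mu^+$, differentiation turns the first component of (16) on that block into
$$(1+\mu)w_0^+=(\mu-\mu^+)w_0+\frac{(1-\mu)^2\langle v,v^+\rangle+(1-\mu)(\mu-\mu^+)\|v\|^2+4\mu\mu^+}{\sqrt{(1-\mu)^2\|v\|^2+4\mu^2}}.\tag{17}$$
On a half-line, $w_0$ means $w$.

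In both examples below, $M(E,y)$ is nonsingular for all $\|E\|\le1$. Every element of $\partial G(0,y^*)$ is block triangular with diagonal blocks $1$ and such a matrix. Hence the examples also satisfy the nonsingularity hypothesis of [1].

**Theorem 17** *For every $d\ge0$ there are a cone $K$ with $d$ factors of dimension at least three, a map $F$, and numbers $R,\kappa,C$ with the following properties. Assumptions 3 and 4 hold, and $F'$ is Lipschitz. For each $\varepsilon\in(0,1/4]$ there are $q$ and $y^0$ such that:*

- *the solution $y^*$ for $F-q$ satisfies (9) with $\rho=1$, and $\|y^*\|,\|y^0\|\le R$;*
- *every point of $\mathcal P_k$ with $k\le(d+1)\ell_\varepsilon-C$ is at distance more than $\varepsilon$ from $y^*$.*

**Proof.** Let $K=(K^3\times K^1)^d$ and $l=1$. Denote the variables of the $j$th pair of cones by $v_j,w_j\in R^3$ and $v_j',w_j'\in R$. Put $\beta=1/(4d+4)$ and $\zeta_0=1$. For parameters $\zeta_1,\dots,\zeta_d\in(0,1]$, define the affine functions
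$$h_j=\zeta_j-w_{j0}+w_j',\qquad t_0=p,\qquad t_j=t_{j-1}+\beta h_j.$$
The equations $F=q$ are
$$f(p):=2p+\sqrt{1+p^2}-1=0,\qquad v_j=(0,t_j,\zeta_j),\qquad v_j'=t_j\quad(1\le j\le d).\tag{18}$$
The $\zeta_j$ enter only through $q$. For $d=0$, use one half-line with the equation $v=0$ in addition to $f(p)=0$.

The solution has $p=0$, $w_j=(\zeta_j,0,0)$ and $w_j'=0$, so all $t_j$ vanish there.

*The hypotheses.* We have $1<f'<3$. A kernel vector of $F'$ has $\Delta p=0$ and $\|\Delta v\|\le2d\beta\|\Delta w\|\le\frac12\|\Delta w\|$. This gives Assumption 3, and the nonsingularity of $M(E,y)$ for $\|E\|\le1$.

On level sets $p$ is bounded, so Assumption 4 reduces to the affine case in Lemma 5(iii). Finally,
$$|p|\le\|H\|,\qquad\|w-w^*\|\le\|v-v^*\|+\|H\|,\qquad\|v-v^*\|\le\tfrac12\|w-w^*\|+\sqrt{2d}\,|p|+\|H\|.$$
So (9) holds with $\kappa$ depending only on $d$.

*One Newton step.* Let $\mathcal C$ be the convex set of points that satisfy the affine equations in (18), $p\ge0$, and all $h_j\ge0$. On $\mathcal C$ we have $0\le t_0\le\dots\le t_d$. We claim that a Newton point $y^+$ of $y\in\mathcal C$ lies in $\mathcal C$ and satisfies
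$$t_j^+\ge a\,\zeta_j\min\{1,t_j/\zeta_j\}^2\qquad(0\le j\le d),\qquad a:=\beta/8.\tag{19}$$

The affine equations hold at $y^+$. Fix $j\ge1$, drop this index, and put $\varrho=\sqrt{t^2+\zeta^2}$. We first show that
$$h^+\ge\tfrac12\zeta(1-\zeta/\varrho)+b\,t^+\quad\text{for some }b\in[0,1].\tag{20}$$

In case (a) of Definition 16, let $S\ge S'$ be the denominators in (17) for the two blocks. Subtracting the two equations gives
$$(1+\mu)(\zeta-h^+)=(\mu-\mu^+)(\zeta-h)+\frac{(1-\mu)(1-\mu^+)\zeta^2}{S}-\big[(1-\mu)^2tt^++(1-\mu)(\mu-\mu^+)t^2+4\mu\mu^+\big]\Big(\frac1{S'}-\frac1S\Big).$$
The right side is at most $\mu\zeta+\zeta^2/\varrho-b't^+$, where $b'=(1-\mu)^2t(1/S'-1/S)\in[0,1]$. This proves (20) with $b=b'/(1+\mu)$.

In case (b),
$$\zeta-h^+=(1-\mu^2)\big[\pi(tt^++\zeta^2)/\varrho-\pi't^+\big],$$
where
$$\pi=\min\Big\{1,\frac{(1+\vartheta)\varrho}{\sqrt{\varrho^2+4\mu^2}}\Big\},\qquad\pi'=\min\Big\{1,\frac{(1+\vartheta)t}{\sqrt{t^2+4\mu^2}}\Big\}.$$
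Since $0\le\pi t/\varrho\le\pi'\le1$, (20) follows again.

Newton's step for $f$ gives $p^+=(1-(1+p^2)^{-1/2})/f'(p)\ge0$. Suppose $t_{j-1}^+\ge0$. Then (20) and $t_j^+=t_{j-1}^++\beta h_j^+$ give $(1-\beta b)t_j^+\ge0$, so $t_j^+\ge0$. Consequently,
$$h_j^+\ge0,\qquad t_j^+\ge\tfrac\beta2\zeta_j(1-\zeta_j/\varrho).$$
Induction on $j$ and the inequality $1-(1+u^2)^{-1/2}\ge\frac14\min\{1,u^2\}$ prove the claim.

*Chaining the blocks.* Take $y^0\in\mathcal C$ with $p=1$, $w_j=(\zeta_j,0,0)$ and $w_j'=0$. Let
$$I_j(k)=\inf_{\mathcal P_k}\min\{1,t_j/\zeta_j\}.$$
By (19), $I_j(k+1)\ge aI_j(k)^2$. Thus $I_j(k)=1$ implies $I_j(k+i)\ge a^{2^i}$.

Fix an integer $i\ge0$ and choose $\zeta_j=a^{j2^i}$. We have $I_0(0)=1$. Since $t_{j+1}\ge t_j$, induction gives $I_j(ji)=1$ for all $j\le d$. Hence $t_d\ge a^{(d+1)2^i}$ on $\mathcal P_{(d+1)i}$.

The function $t_d$ is 2-Lipschitz and vanishes at $y^*$. So the distance from $\mathcal P_{(d+1)i}$ to $y^*$ is at least $\frac12a^{(d+1)2^i}$. This exceeds $\varepsilon$ for $i=\lfloor\ell_\varepsilon-C'\rfloor$, with $C'$ depending only on $d$. Take $C=(d+1)(C'+1)$. If this $i$ is negative, there is nothing to prove. □

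We finally show that the algorithm of [1] had to be modified. That method works with $z=(\mu,y)$ and $\Psi=\|G\|^2$, and has parameters $\delta,\sigma,\gamma\in(0,1)$ and $\mu_0$ with $\gamma\mu_0<1/4$. With exact solves, its full step $z^+=(\mu^+,y^+)$ is given by (16) and
$$\mu^+=\mu-1+\exp(-\mu)+\gamma\mu_0\min\{1,\Psi(z)\}.\tag{21}$$
It then takes the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$$\Psi(z+\alpha(z^+-z))\le(1-\sigma_k\alpha)\Psi(z),$$
where $\sigma_k\in(0,\sigma]$.

**Theorem 18** *Fix $\delta,\sigma,\gamma\in(0,1)$. There is an affine map $F$, with $K=R_+^3$ and $l=0$, that satisfies Assumptions 3 and 4 and has the following property.*

*For every sufficiently small fixed $\mu_0$, there are $c>0$ and a sequence of numbers $\tau\downarrow0$, each with a right-hand side $q=O(\tau)$ and a starting point $y^0=O(\tau)$. The solutions are $O(\tau)$ and satisfy (9) with common constants. The method of [1] with exact solves stays at distance more than $\tau$ from the solution for $c\log(1/\tau)$ iterations.*

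On these problems, Theorem 14 bounds the cost of Algorithm 6 by $(1+o(1))\log_2\log_2(1/\tau)$.

**Proof.** Let $\chi$ be a positive integer power of $\delta$ so small that
$$\delta/(1-\chi)\le(1+\delta)/2,\qquad\chi/(1-\chi)\le(1-\delta)/4.$$
Define
$$\alpha_i=\chi^{i+1},\qquad r_0=1,\qquad r_{i+1}=(1-\alpha_i)r_i,\qquad r_\infty=\lim r_i,\qquad\beta=1-r_\infty.$$
Then
$$\alpha_ir_i\le r_i-r_\infty\le\alpha_ir_i/(1-\chi),\qquad0<\beta\le(1-\delta)/4.\tag{22}$$

The equations $F=q$ are
$$v_1=(w_2-w_3)/\beta-\tau,\qquad v_2=\tau,\qquad v_3=0.$$
A nonzero kernel vector of $F'$ has a block with $\Delta v_i=0\ne\Delta w_i$. This gives Assumption 3 and the nonsingularity of $M(E,y)$ for $\|E\|\le1$. Lemma 5(iii) gives Assumption 4.

The estimate $|w_i-w_i^*|\le|v_i-v_i^*|+\|H\|$, used first for $i=2,3$ and then for $i=1$, gives (9) uniformly in $\tau$. The solution has $v_1^*=\tau r_\infty/\beta\ge3\tau$. So every point with $v_1<0$ is at distance more than $\tau$ from it.

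For $r\in[0,1]$, define $Y(r)$ by
$$w=\big(-(1-r)r_\infty/\beta,\ 1-r,\ 0\big),\qquad v=\big((r_\infty-r)/\beta,\ 1,\ 0\big).$$
The point $\tau Y(r)$ satisfies the equations, and $\|H(\tau Y(r))\|^2=\tau^2\psi(r)$, where
$$\psi(r)=r^2+\big(r+2\max\{r_\infty-r,0\}/\beta\big)^2.$$
For $\alpha_i/\delta\le\alpha\le1$, (22) gives $r_\infty-(1-\alpha)r_i\ge2\beta\alpha r_i$. Hence
$$\psi((1-\alpha)r_i)\ge(1+2\alpha)\psi(r_i),\qquad\psi(r_{i+1})=(1-\alpha_i)^2\psi(r_i),\qquad\psi(r_i)>1.\tag{23}$$

*First phase: $\mu$ jumps past $\tau$.* Start at $z^0=(\mu_0,\tau Y(1))$, and let $z^j$ be the sequence of full steps. Its components $\mu_j$ lie in $(0,1)$ and depend continuously on $\tau\in[0,1]$. Given $k$, the intermediate value theorem provides $\tau\in(0,1)$ with
$$\tau^{2/3}=\min_{j\le k}\mu_j.$$

Let $Z_j=\max\{\mu_j,\|w^j\|\}$. We show by induction, for $j\le k+1$, that all earlier full steps pass the line search and that
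$$Z_j\le2^{-j}\mu_0,\qquad\mu_j\ge\gamma\mu_0\min\{1,\Psi(z^j)\},\qquad|w_2^j-w_3^j|\le2\tau^{4/3}.$$
This is clear for $j=0$. Suppose it holds for some $j\le k$. In this induction the implied constants depend only on $\beta$.

By (21), $\mu_{j+1}\le2\mu_j$. Subtracting (17) for blocks 2 and 3 gives
$$|w_2^{j+1}-w_3^{j+1}|\le\mu_j|w_2^j-w_3^j|+\tau^2/\mu_j\le2\tau^{4/3}.$$
So $v^j$ and $v^{j+1}$ are $O(\tau)$, and their first components equal $-\tau+O(\tau^{4/3})$. It follows that $\Psi(z^j)$ is bounded above and below by positive multiples of $Z_j^2$.

Since $\tau^2\le\mu_j^3$, formulas (17) and (21) give
$$Z_{j+1}=O(Z_j^2),\qquad\Psi(z^{j+1})=O(Z_{j+1}^2+\tau^2)=O(Z_j^3).$$
For small $\mu_0$, the full step is accepted and $Z_{j+1}\le Z_j/2$. The lower bound on $\mu_{j+1}$ follows from (21) and the decrease of $\Psi$. This completes the induction.

In particular, $\tau\to0$ as $k\to\infty$. From now on the constants may also depend on $\gamma\mu_0$. For large $k$, the minimum defining $\tau$ is attained at an index $h\ge1$. By (21),
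$$Z_h=O(Z_{h-1}^2)=O(\Psi(z^{h-1}))=O(\mu_h)=O(\tau^{2/3}).$$
Thus $Z_{h+1}=O(\tau^{4/3})$, and $z^{h+1}$ is within $C_*\tau^{4/3}$ of $(0,\tau Y(1))$ for a constant $C_*>0$.

*Second phase: the line search stalls.* We now follow the actual iterates from $z^{h+1}$. Suppose an iterate $z$ is within $C_*\tau^{4/3}$ of $(0,\tau Y(r_i))$, and that $\alpha_i\ge\tau^{1/8}$. All estimates below are uniform in such $i$.

By (22), $v_1\le-\tau^{9/8}$ for small $\tau$. Hence $\mu^2/v_1^2=O(\tau^{5/12})$. Also $\mu^+=O(\tau^2)$ by (21). Applying (17) to blocks 3, 2 and 1 in turn gives
$$w_3^+=o(\tau^{4/3}),\qquad w_2^+=\tau+o(\tau^{4/3}),\qquad w_1^+=-v_1^++o(\tau^{4/3}).$$
Thus $z^+=(0,\tau Y(0))+o(\tau^{4/3})$.

By convexity, every trial point $z+\alpha(z^+-z)$ is within $C_*\tau^{4/3}$ of $(0,\tau Y((1-\alpha)r_i))$. Since $G$ is locally Lipschitz,
$$\Psi(z+\alpha(z^+-z))=\tau^2\big[\psi((1-\alpha)r_i)+O(\tau^{1/3})\big]\qquad(0\le\alpha\le1).$$
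As $\tau^{1/3}=o(\alpha_i)$, (23) shows that the line search rejects $1,\delta,\dots,\alpha_i/\delta$ and accepts $\alpha_i$. The next iterate is therefore within $C_*\tau^{4/3}$ of $(0,\tau Y(r_{i+1}))$.

This continues as long as $\chi^{i+1}\ge\tau^{1/8}$, which is at least $\log(1/\tau)/(8\log(1/\chi))-1$ iterations. Throughout both phases $v_1<0$, and the theorem follows. □

## 6 Conclusion

Under the Cartesian mixed $P_0$-property and bounded level sets, Algorithm 6 has the following properties.

- It accepts any starting point and inexact linear solves, and its accumulation points are solutions.
- If $F'$ is locally Lipschitz and an isolated solution satisfies the error bound (9), the whole sequence converges quadratically. Nonsingularity and strict complementarity are not needed.
- Under the same conditions it needs at most $(d+1+o(1))\log_2\log_2(1/\varepsilon)$ linear systems, uniformly over the families in Theorem 14.
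- The factor $d+1$ is optimal in the class of Definition 16. On the family of Theorem 18, the method of [1] needs exponentially more iterations.

Nonisolated solutions and a polynomial bound on the constant $C$ are not covered here.

**References:**

[1] X. Chi, Z. Wan and J. Chen, *A novel inexact smoothing method for second-order cone complementarity problems*.

[2] M. Fukushima, Z. Q. Luo and P. Tseng, Smoothing functions for second-order-cone complementarity problems, *SIAM J. Optim.* 12, 2001, pp. 436–460.

[3] L. Qi, D. Sun and G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Program.* 87, 2000, pp. 1–35.

[4] P. Tseng, Error bounds and superlinear convergence analysis of some Newton-type methods in optimization, in *Nonlinear Optimization and Related Topics*, Kluwer, 2000, pp. 445–462.

[5] H. Dan, N. Yamashita and M. Fukushima, A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions, *Math. Oper. Res.* 27, 2002, pp. 743–753.

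[6] X. Liu and S. Liu, A smoothing Levenberg-Marquardt method for the complementarity problem over symmetric cone, *Appl. Math.* 67, 2022, pp. 49–64.

[7] F. Feng, C. Ding and X. Li, A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity, arXiv:2402.13814.

[8] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376.

[9] T. Roubal, On semilocal convergence of a semismooth* Newton method, arXiv:2611.32177.

[10] R. D. C. Monteiro and T. Tsuchiya, A new iteration-complexity bound for the MTY predictor-corrector algorithm, *SIAM J. Optim.* 15, 2004, pp. 319–347.

[11] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.* 74, 1996, pp. 79–120.

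[12] Z. H. Huang and T. Ni, Smoothing algorithms for complementarity problems over symmetric cones, *Comput. Optim. Appl.* 45, 2010, pp. 557–579.

[13] Y. Narushima, N. Sagara and H. Ogasawara, A smoothing Newton method with Fischer-Burmeister function for second-order cone complementarity problems, *J. Optim. Theory Appl.* 149, 2011, pp. 79–101.

[14] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia 1994.

[15] F. Facchinei, A. Fischer and C. Kanzow, On the accurate identification of active constraints, *SIAM J. Optim.* 9, 1998, pp. 14–32.

[16] J. Burke and S. Xu, A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem, *Math. Program.* 87, 2000, pp. 113–130.

[17] S. C. Eisenstat and H. F. Walker, Globally convergent inexact Newton methods, *SIAM J. Optim.* 4, 1994, pp. 393–422.

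[18] F. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley and Sons, New York 1983.

[19] M. S. Gowda and R. Sznajder, Weak univalence and connectedness of inverse images of continuous functions, *Math. Oper. Res.* 24, 1999, pp. 255–261.
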